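# Tight Bounds for Parametric Timed Reachability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric timed reachability logic is the reachability fragment of TCTL with real-valued parameters. Its model checking problem is known to be NEXPTIME-hard and in EXPSPACE. We show that it is complete for alternating exponential time with polynomially many alternations, and that hardness holds for one fixed automaton with a single clock. For integer parameters, and for bounded quantifier alternation, we determine the complexity for every number of clocks. We also determine how large a parameter may have to be. With $n\ge 3$ clocks, a bounded number of locations and edges, and constants at most $N$, the first instant at which all runs satisfy a proposition can be as late as $2^{\Omega(N^{e})}$, where $e=\min(n-2,n/2)$. This is optimal up to a factor $O(\log N)$ in the exponent.

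## I. Introduction

Comon and Jurski [10] proved that reachability between the configurations of a timed automaton can be defined in linear arithmetic. Quaas, Shirmohammadi and Worrell [20] gave a shorter proof, with an exponential bound on the formula, and applied it to *parametric timed reachability logic* (PTRL). This logic nests the modality $\exists\Diamond$, with time bounds given by quantified real parameters. A typical sentence is $\exists\theta\,\forall\Box_{=\theta}\,p$. It asks for a *synchronisation time*, an instant at which every run satisfies $p$.

It is shown in [20] that model checking PTRL is in EXPSPACE, and that it is NEXPTIME-hard when the number of clocks is unbounded. That paper also announces matching bounds in alternating exponential time. To our knowledge their proofs have not appeared.

We determine how far these results can be improved. Our contributions are the following.

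- We prove that model checking PTRL is complete for alternating exponential time with polynomially many alternations. Hardness holds for a fixed automaton with one clock and two locations, and needs no punctual modality. This is an effect of real parameters. With integer parameters the problem is PSPACE-complete for one or two clocks and regains its full complexity with three. With three clocks, every level of the weak exponential hierarchy is captured by a fixed sentence.

- For each $n\ge3$ we construct $n$-clock automata with a fixed control graph and constants at most $N$ that first synchronise at time $2^{\Omega(N^{e(n)})}$, where
$$e(n)=\min(n-2,\;n/2).$$
We prove that this exponent is optimal. The same automata show that quantifier-free formulas for the reachability relation need exponential size.

The two terms in $e(n)$ have different origins. A synchronisation time is governed by the least common multiple of the periods of the components of the region graph. This graph has about $N^n$ vertices, so it has room for about $N^{n/2}$ distinct periods.

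The term $n-2$ comes from a symmetry. Suppose that, along a cycle, no two clocks meet constants of the automaton at nearby times. Then the resets of one clock can be moved relative to all the others. This carries the cycle into other components without changing its duration. It follows that about $N^{n-2}$ cycles account for all periods.

### A. Related Work

Parametric TCTL with integer parameters was studied by Bruyère, Dall'Olio and Raskin [7]. The definability proof of [20] was simplified in [14], and eventual periodicity of durations is also treated by Rosenmann [22]. Dépernet and Lefaucheux [12] use the hardness result of [20] to show that execution-time opacity is coNEXPTIME-complete, again with unboundedly many clocks. They note that synchronisation times can be doubly exponential, and the NEXPTIME upper bound for synchronisation is implicit in their treatment.

Reachability is PSPACE-complete with three clocks [11] and with two [13]. One-clock TCTL model checking is PSPACE-complete [19].

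We borrow several techniques. The square-root bound on periods is classical for unary automata [8]. Encoding assignments by divisibility goes back to [26] and is used in [17], [20]. Nesting one punctual modality per quantifier block was proposed in [20]. Our encoding of counters by clocks is standard [18], as are the time changes of Section III-C [6]. Translating a run that stays away from its guards is a familiar device for one-counter automata; see, for example, [15].

### B. Organisation

Section II states the results. Section III bounds periods from above, Section IV gives the matching examples, and Section V treats model checking. The decision procedures and three short reductions are in the appendix.

## II. Main Definitions and Results

### A. Timed Automata

We use the model of [20]. A timed automaton $\mathcal A$ has a finite set $L$ of locations, $n$ clocks, and finitely many edges. Each edge carries a guard and a set of clocks to reset. A guard is a conjunction of comparisons $x\sim c$, where ${\sim}\in\{<,\le,=,\ge,>\}$ and $c\in\mathbb N$ is written in binary. (Weak inequalities, absent from [20], can be removed from our constructions by splitting edges.) There are no invariants or diagonal constraints, and we do not add a reference clock.

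A *configuration* consists of a location and a clock valuation $\nu$. Runs are made of delays and discrete transitions. In an infinite run, time must diverge and infinitely many edges must be taken. A configuration is *live* if an infinite run starts from it.

Throughout, $N\ge2$ is an integer upper bound on the constants of $\mathcal A$. The set $K$ consists of these constants together with $0$ and $N$.

### B. Parametric Timed Reachability Logic

Locations are labelled with propositions. *Temporal formulas* $\varphi$ and general formulas $\psi$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists\Diamond_{\sim\alpha}\varphi,\qquad
\psi::=\varphi\mid\theta-\theta'\sim c\mid\neg\psi\mid\psi\wedge\psi\mid\exists\theta\,\psi .$$
Here $\theta,\theta'$ are parameters, $c$ is rational, and $\alpha$ is a parameter or a rational. Parameters range over $\mathbb R_{\ge0}$, or over $\mathbb N$ when we speak of *integer parameters*.

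Under a parameter valuation $\xi$, a configuration satisfies $\exists\Diamond_{\sim\alpha}\varphi$ if some run of duration $d\sim\xi(\alpha)$ leads from it to a live configuration satisfying $\varphi$. We write $\forall\Box_{\sim\alpha}$ for the dual modality. Model checking asks whether a given rational configuration satisfies a given sentence. A *$\Sigma_k$-sentence* is a prenex sentence with $k$ quantifier blocks, the first being existential.

A *synchronisation time* is a value of $\theta$ for which $\forall\Box_{=\theta}\,p$ holds at the initial configuration $\langle\ell_0,\mathbf 0\rangle$. The *synchronisation problem* asks whether one exists.

Our constructions specify synchronisation times through their complement. Call a location *transient* if every edge into it resets all clocks, and its only outgoing edge tests a clock for zero and leads to a sink with an unguarded self-loop. Such a location is live only at the instant of entry. We let $p$ label every location except one transient location $f$, and call the edges into $f$ *alarms*. Then $\theta$ is a synchronisation time exactly when no run can take an alarm at time $\theta$.

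**Example 1.** A one-clock automaton chooses $d\in\{2,3\}$ at time zero and then resets its clock whenever $x=d$. It has an alarm guarded by $0<x<d$. Its synchronisation times are the multiples of $6$.

### C. Complexity of Model Checking

The class $\Sigma_k^{\rm EXP}$ consists of the languages accepted by alternating machines in time $2^{\rm poly}$ with $k$ alternating blocks, the first being existential. Thus $\Sigma_1^{\rm EXP}$ is NEXPTIME. Allowing polynomially many blocks gives AEXP(poly). This is the closure under polynomial-time reductions of the class announced in [20].

**Theorem 1.** *Model checking PTRL is complete, under polynomial-time reductions, for the following classes. The last column applies whether the number of clocks is fixed or not. The last two rows apply to both real and integer parameters.*

| Sentences | 1 clock | 2 clocks | 3 or more clocks |
|---|---|---|---|
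| all, real parameters | AEXP(poly) | AEXP(poly) | AEXP(poly) |
| all, integer parameters | PSPACE | PSPACE | AEXP(poly) |
| $\Sigma_k$, for fixed $k\ge1$ | PSPACE | PSPACE | $\Sigma_k^{\rm EXP}$ |
| synchronisation | $\Sigma_2^{\rm P}$ | PSPACE | NEXPTIME |

*Hardness in the first row holds for a fixed automaton, using only modalities $\exists\Diamond_{\le\theta}$. Hardness for $\Sigma_k^{\rm EXP}$ holds for a fixed sentence.*

### D. Periods and Synchronisation Times

Positive integers $T$ and $P$ are a *threshold and period* of $\mathcal A$ if adding $P$ to a parameter of value at least $T$ never changes the truth of a temporal formula at any configuration. In that case, if $\mathcal A$ has a synchronisation time, it has one below $T+P$.

**Theorem 2.** *Fix $n\ge2$ and let $e(n)=\min(n-2,n/2)$. Implied constants depend only on $n$.*

1. *Every $n$-clock automaton has a threshold and period with*
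$$\log(T+P)=O\big(|L|\,|K|^2\,N^{e(n)}\log(|L|N)\big).$$
2. *If $n\ge3$, then for all large $N$ there is an $n$-clock automaton $\mathcal A_{n,N}$, with $O(1)$ locations and edges and constants at most $N$, whose least synchronisation time exists and is $2^{\Omega(N^{e(n)})}$.*

Part 1 covers one-clock automata too, by adding an unused clock.

The automaton $\mathcal A_{n,N}$ has size $O(\log N)$, so both lower bounds in the next statement are exponential. The first shows that the exponential bound for quantifier-free formulas announced in [20] cannot be made subexponential.

**Corollary 3.** *Let $n\ge3$.*

1. *Add to $\mathcal A_{n,N}$ a clock that is never reset. Defining its reachability relation by quantifier-free formulas, built from linear inequalities and congruences on integer parts and linear inequalities on fractional parts, requires size $\Omega(N^{e(n)})$.*
2. *Every two-clock automaton with the same synchronisation times as $\mathcal A_{3,N}$ has size $N^{\Omega(1)}$.*

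## III. Periods of the Region Graph

This section proves Theorem 2(1). We assume $n\ge2$.

### A. Basic Definitions

A *state* is a configuration together with an absolute time $t\in\mathbb R$. Two states lie in the same *region* if

- they have the same location, and the same clocks exceed $N$;
- the remaining clocks have the same integer parts;
- the fractional parts of the remaining clocks and of $t$ compare in the same way with each other and with zero.

The number $S$ of regions is at most $|L|(N+2)^n(n+1)!\,2^{n+1}$.

The *region graph* has edges for discrete transitions, and an edge from each region to its immediate time successor. A time edge has weight one if it enters a region in which $t$ is an integer. All other edges have weight zero.

We use two standard properties of regions [3]. A run from time $t$ to time $t'$ projects to a walk of weight $\lfloor t'\rfloor-\lfloor t\rfloor$. Conversely, a walk lifts to a run from any state of its first region, and this run passes only through the regions of the walk.

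By a *component* we mean a strongly connected component that contains a closed walk of positive weight. Its *period* is the greatest common divisor of the weights of its closed walks. Let $\pi(\mathcal A)$ be the least common multiple of these periods.

**Proposition 4.** $\pi(\mathcal A)\le S^{\sqrt{2S}}$.

*Proof.* A component contains a simple cycle of positive weight, so its period is at most its number of vertices. The periods therefore sum to at most $S$, and at most $\sqrt{2S}$ of them are distinct. ∎

### B. Shifting a Clock

A clock is *near* in a region if it exceeds $N$ or its integer part lies in $K$. A region is *special* if at least two clocks are near. For fixed $n$, the number of special regions is
$$S_0=O(|L|\,|K|^2N^{n-2}).$$
A component is *free* if it contains no special region.

An *anchor* of a free component is a pair $(R,x)$, where $R$ is a region of the component in which some clock other than $x$ has its value in $K$. Then $x$ is not near in $R$. The *gap* of the anchor is
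$$\lfloor\nu(x)\rfloor-\max\{a\in K:a\le\nu(x)\},$$
for any valuation $\nu$ of $R$. It is a positive integer.

Every free component has an anchor. Indeed, take a closed walk of positive weight. Some clock is at most $N$ in its first region, since that region is not special. The walk resets this clock, because otherwise repeating the walk would drive it above $N$. After the reset its value is $0\in K$.

In each free component choose an anchor $(R,x)$ of least gap $g$. Subtracting $g$ from clock $x$ turns $R$ into a special region $R^0$. We call $(R^0,x)$ the *signature* of the component.

**Lemma 5.** *Let $C,C'$ be free components with the same signature. Let their chosen anchors $(R,x)$ and $(R',x)$ have gaps $g\ge g'$. If there is a closed walk of weight $w>0$ through $R$, then there is one through $R'$.*

*Proof.* Put $\delta=g-g'$. Then $0\le\delta<g$, and $R'$ is obtained from $R$ by subtracting $\delta$ from $x$. Lift the walk to a run $\rho$ from time $t_0$ to time $t_1$. All its states, including those passed during delays, lie in $C$.

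Call a time *critical* for a clock $u$ if at that time $\rho$ passes through a state in which the value of $u$ lies in $K$. There are finitely many critical times. Every reset time of $u$ is critical for $u$. Both $t_0$ and $t_1$ are critical for a clock other than $x$.

Critical times of distinct clocks are at least $g$ apart. To see this, suppose that $u$ has its value in $K$ at time $s$, and that $v\ne u$ has its value in $K$ in the same or a later state, at time $t$. In the second state, $u$ exceeds an element of $K$ by at most $t-s$, whether or not it was reset in between. This gives an anchor of gap at most $t-s$, so $t-s\ge g$.

Set $\varepsilon_x=\delta$, and $\varepsilon_u=0$ for $u\ne x$. Send each time $s$ that is critical for $u$ to $s+\varepsilon_u$. Since $\delta<g$, this map is well defined and strictly increasing. It fixes $t_0$ and $t_1$, and so extends to an increasing bijection $h$ of $[t_0,t_1]$.

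Define $\rho'$ as follows. It starts like $\rho$, but with $x$ decreased by $\delta$. It takes the same edges, taking at time $h(t)$ an edge that $\rho$ takes at time $t$. It ends at time $t_1$.

We check the guards. Consider an edge of $\rho$ at time $t$, and a clock $u$ with value $t-r$ just before that edge. Its value before the corresponding edge of $\rho'$ is $h(t)-r-\varepsilon_u$. So we must show, for each $a\in K$, that $t$ compares with $r+a$ as $h(t)$ compares with $r+a+\varepsilon_u$. Let $t^+$ be the time of the next reset of $u$, possibly on this edge, or $t_1$ if there is none.

1. If $t_0\le r+a\le t^+$, then $r+a$ is critical for $u$. Hence $h(r+a)=r+a+\varepsilon_u$, and the claim follows from monotonicity.
2. If $r+a>t^+$, then $t<r+a$ and $h(t)\le h(t^+)\le t^++\varepsilon_u<r+a+\varepsilon_u$.
3. If $r+a<t_0$, then $t>r+a$, and the initial value $t_0-r$ of $u$ exceeds $a$. For $u=x$ it does so by at least $g>\delta$. Hence $h(t)\ge t_0>r+a+\varepsilon_u$.

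Thus $\rho'$ is a run. Its final state is that of $\rho$ with $x$ decreased by $\delta$. It therefore projects to a closed walk through $R'$ of weight $\lfloor t_1\rfloor-\lfloor t_0\rfloor=w$. ∎

**Proposition 6.** $\pi(\mathcal A)\le(2S)^{(n+1)S_0}$.

*Proof.* At most $S_0$ components are not free, and each has period at most $S$. There are at most $nS_0$ signatures. For each signature that occurs, take a component whose chosen gap is largest, and a closed walk through its anchor of positive weight at most $2S$. By Lemma 5, this weight is a multiple of the period of every component with that signature. ∎

### C. From Graphs to Formulas

The *timestamps* of a state are its time $t$ and the $n$ numbers $t-\nu(x)$. A *time change* is an increasing bijection $h:\mathbb R\to\mathbb R$ with $h(t+1)=h(t)+1$. Guards compare differences of timestamps with integers. Hence applying a time change to all timestamps maps runs to runs and preserves liveness.

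Write $q\simeq q'$ if two configurations differ only in clocks that exceed $N$ in both. Such configurations match each other's transitions with equal delays. They therefore agree on liveness and on all temporal formulas.

We also need a classical result [21], [24]. Let $A$ be an $s\times s$ Boolean matrix. Suppose that $P$ is a multiple of $\gcd\{w\ge1:(A^w)_{ii}=1\}$ for every $i$ for which this set is nonempty. Then $A^{w+P}=A^w$ for all $w>(s-1)^2$.

**Proposition 7.** *Let $\mathcal A'$ be $\mathcal A$ with all constants multiplied by $n+1$, and let $S'$ be its number of regions. Put $P=\pi(\mathcal A')$ and $T=S'^2+P$. Then $T$ and $P$ are a threshold and period of $\mathcal A$.*

*Proof.* Let $Y$ be the set of durations of runs from a configuration $q$ to the $\simeq$-class of a configuration $q'$. We first show that
$$d\in Y\iff d+P\in Y\qquad\text{for all real }d\ge S'^2.\tag{1}$$

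Place $q'$ at time $0$. Choose a time change $h$ that fixes $0$ and sends the timestamps of this state into $\frac1{n+1}\mathbb Z$. The map $(n+1)h$ gives a bijection between runs of $\mathcal A$ and runs of $\mathcal A'$. In the image of $q'$ all clocks are integers. Hence the class of $q'$ at time $0$ is mapped onto the set of all states at time $0$ in one region $V$.

The copies of $q$ at times $-d$ and $-d-P$ are mapped into a common region $U$. Put $w=-\lfloor(n+1)h(-d)\rfloor$, so that $w\ge S'^2$. Then $d\in Y$ if and only if there is a walk of weight $w$ from $U$ to $V$. Likewise $d+P\in Y$ if and only if there is one of weight $w+(n+1)P$. The matrix result, applied to the matrix of walks of weight one, gives (1).

Now argue by induction on temporal formulas, adding $P$ to a parameter $\theta$ of value at least $T$. For a formula $\exists\Diamond_{\sim\alpha}\varphi$, the set of live configurations satisfying $\varphi$ is unchanged by induction. So only the case $\alpha=\theta$ needs attention.

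This set is a union of $\simeq$-classes, so the set $Y$ of durations leading to it satisfies (1). That settles the constraint ${=}\,\theta$. For $\theta\ge T$, an upper-bound constraint holds exactly when $Y$ is nonempty, and a lower-bound constraint exactly when $Y$ is unbounded. ∎

Theorem 2(1) follows from Proposition 7, together with Proposition 6 for $n\le3$ and Proposition 4 for $n\ge4$. When $n$ is not fixed, Proposition 4 still shows that $T$ and $P$ have at most exponentially many bits.

## IV. A Family of Automata That Synchronise Late

### A. Counter Programs

A *counter program* with bound $B$ has a finite control and counters $c_1,\dots,c_{n-1}$, initially zero. Its transitions are called *rounds*. A round has a guard comparing counters with constants, an additive update $(u_1,\dots,u_{n-1})$ with $|u_i|<B$, and an integer duration $D\ge B$. We consider only programs whose counters stay in $[0,B)$.

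Such a program is simulated with clocks $z,x_1,\dots,x_{n-1}$. On arrival at a control state we have $z=0$ and $x_i=c_i$. A round is implemented in three steps.

1. An entry edge tests $z=0$ and the guard of the round.
2. Each $x_i$ is reset once, by an edge with guard $x_i=D-u_i$. Internal locations record which resets have happened.
3. When all have happened, an exit edge with guard $z=D$ resets $z$.

Clock $x_i$ is reset $D-c_i-u_i\in(0,D]$ time units after the entry, so its value at the exit is $c_i+u_i$. A run that misses one of these edges never completes the round.

An alarm *at a control state* is an alarm from that state with guard $z=0$. An alarm *during a round* consists of alarms from all its internal locations with guard $0<z<D$. These can be taken exactly at the visits to the state and at the instants strictly inside the round, respectively.

### B. The Construction

We now prove Theorem 2(2). Let $M=H^2$ be the largest power of four with $5M\le N$, and use the bound $B=2M$. Rounds last $2M$ unless stated otherwise.

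We use *slowed loops* of the form "while $\gamma$ do $u$". Take $i$ counters that are zero and occur in neither $\gamma$ nor $u$, and regard them as an odometer in base $M$. While $\gamma$ holds, each round advances the odometer by one, with guards locating the carry. The round in which the odometer overflows to zero also performs $u$. When $\gamma$ fails, an idle round leaves the loop. Each execution of $u$ thus costs $M^i$ rounds.

Suppose first that $n\ge4$, and put $r=\lfloor n/2\rfloor$. The counters are $a_0,\dots,a_{r-1}$ and $s_1,\dots,s_{r-1}$, together with $a_r$ if $n$ is odd. There are $n-1$ of them.

The program first guesses digits $d_0,\dots,d_{r-1}\in[0,2M)$ and sets $a_j=d_j$. For odd $n$ it also guesses $d_r\in[0,H)$ and sets $a_r=Hd_r$. This takes exactly $2M$ rounds. Each of the first $2M-1$ rounds increments $s_1$ and any subset of the digits that are below their maximum. The last round clears $s_1$.

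The program then repeats the following deterministic cycle, each stage of which restores all counters.

- **Stage 0.** Move $a_0$ to $s_1$ one unit at a time, and then move it back. Use rounds of duration $2M+2$.
- **Stage $j$, for $1\le j<r$.** Move $a_j$ to $s_1$ and back, with both loops slowed by the $j-1$ counters $s_2,\dots,s_j$.
- **Stage $r$, for odd $n$.** While $a_r\ge H$, add $1-H$ to $a_r$, with this loop slowed by $s_1,\dots,s_{r-1}$. Since $d_r<H$, it ends after $d_r$ iterations with $a_r=d_r$. Move $a_r$ to $s_1$ one unit at a time. Then empty $s_1$ one unit at a time, adding $H$ to $a_r$ for each unit.
- **Last round.** From a control state $q^*$, make an idle round back to Stage 0.

With $d_r=0$ for even $n$, the cycle has duration
$$\Delta(\mathbf d)=\Delta_0+4\Big((M+1)d_0+\sum_{j=1}^{r-1}M^jd_j+\big(\tfrac12M^r+M\big)d_r\Big),$$
where $\Delta_0$ does not depend on the digits.

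The quantity $(M+1)d_0+Md_1=d_0+M(d_0+d_1)$ takes every integer value in $[M^2,2M^2)$. The digits $d_2,\dots,d_{r-1}$ extend this to $M^r$ consecutive values. For odd $n$ we have $\frac12M^r+M\le M^r$, so $d_r$ extends it to at least $\frac12HM^r$ consecutive values.

For $n=3$ we keep only the counters $a_1,s_1$ and Stage 1. This gives $\Delta(\mathbf d)=\Delta_0+4Md_1$.

In every case the cycle durations contain an arithmetic progression with at least $W=\frac12M^{e(n)}$ terms, whose difference is a power of two. Each odd prime up to $W$ divides one of these terms. By Chebyshev's estimate for the product of the primes up to $W$,
$$\Lambda:=\operatorname{lcm}_{\mathbf d}\Delta(\mathbf d)=2^{\Omega(W)}=2^{\Omega(N^{e(n)})}.$$

To obtain $\mathcal A_{n,N}$, put alarms during all rounds and at all control states except $q^*$. The execution with digits $\mathbf d$ visits $q^*$ at the times $t^*+i\Delta(\mathbf d)$ for $i\ge1$, where $t^*=4M^2-2M$. The synchronisation times are therefore exactly
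$$t^*+\Lambda,\quad t^*+2\Lambda,\quad t^*+3\Lambda,\quad\dots\tag{2}$$
All constants are at most $4M+2\le N$, and the control graph depends only on $n$. This proves Theorem 2(2). ∎

*Proof of Corollary 3.* For part 1, take the formula for reachability from $\ell_0$ to $f$. Set all its variables to zero except the final integer part of the added clock. The result defines the complement of (2) in $\mathbb N$. The product of the moduli in the formula is an eventual period of this set, and hence a multiple of $\Lambda$. So the moduli have at least $\log_2\Lambda$ bits in total.

For part 2, every period of the two-clock automaton is a multiple of $\Lambda$. By Theorem 2(1), it has a period whose logarithm is polynomial in its size. ∎

## V. Complexity of Model Checking

### A. Hardness for a Fixed Automaton

Let $\mathcal A_0$ have one clock and locations $\ell_0,\ell_1$. It has an edge from $\ell_0$ to $\ell_1$ with guard $x=1$, and an unguarded self-loop on $\ell_1$. Only $\ell_1$ is labelled $p$.

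**Proposition 8.** *With real parameters, model checking $\mathcal A_0$ is AEXP(poly)-hard, even if all modalities have the form $\exists\Diamond_{\le\theta}$.*

*Proof.* At $\langle\ell_0,0\rangle$, the formula $\exists\Diamond_{\le\alpha_1}\cdots\exists\Diamond_{\le\alpha_j}p$ says that $\alpha_1+\dots+\alpha_j\ge1$. Hence, for $\alpha,\beta,\gamma\in[0,\frac12]$, the equation $\alpha+\beta=\gamma$ is expressed by
$$\forall\eta\,\big(\exists\Diamond_{\le\alpha}\exists\Diamond_{\le\beta}\exists\Diamond_{\le\eta}\,p\ \leftrightarrow\ \exists\Diamond_{\le\gamma}\exists\Diamond_{\le\eta}\,p\big).\tag{3}$$

Berman [4] showed that the theory of $(\mathbb R,+,<,0,1)$ is hard for alternating time $2^{O(s)}$ with $s$ alternations on inputs of length $s$. By padding, it is AEXP(poly)-hard.

Given a sentence of this theory, write each real as a difference of non-negative reals, define the order by addition, and name subterms by new variables. This gives a formula
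$$Q_1v_1\cdots Q_mv_m\ \Phi(v_0,\dots,v_m)$$
over $\mathbb R_{\ge0}$ with atoms $v_a+v_b=v_c$, where $v_0$ stands for $1$. By homogeneity, its truth is the same for all $v_0>0$.

Quantifier elimination turns each subformula into a Boolean combination of homogeneous linear inequalities. So there is a number $C\ge1$, depending on the sentence, with the following property. If $b>0$ bounds $v_0,\dots,v_{i-1}$, and the quantifier $Q_iv_i$ has a witness or counterexample, then it has one in $[0,Cb]$.

Let $\Psi(b_0,\dots,b_m)$ be obtained by putting $v_0=b_0$, restricting each $v_i$ to $[0,b_i]$, and replacing the atoms by (3). Then $\Psi$ has the truth value of the original sentence whenever $b_0>0$, $b_m=\frac12$, and $b_i\ge Cb_{i-1}$ for all $i\ge1$.

We need not compute $C$. Write $\mathsf S b\,\psi$ for
$$\exists c\,\big(c>0\wedge\forall b\,(0<b<c\to\psi)\big).$$
If $\psi$ has a constant truth value for all small $b>0$, then $\mathsf S b\,\psi$ has that value. The original sentence is therefore equivalent to
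$$\exists b_m\,\big(b_m=\tfrac12\wedge\mathsf S b_{m-1}\cdots\mathsf S b_0\,\Psi\big).$$
Comparisons with constants are written using a parameter $o$ that satisfies $\forall\eta\,(o-\eta\le0)$ and so equals zero. The reduction takes polynomial time. ∎

### B. Hardness for Three Clocks

**Lemma 9.** *Let circuits describe a directed graph $\Gamma$ on $\{0,1\}^b$ and a colouring of its vertices with polynomially many colours. In polynomial time one can construct a two-counter program, a number $\Delta$, and a control state $h_c$ for each colour $c$, with the following property. The executions ending in one of these states simulate exactly the nonempty paths of $\Gamma$ from $0^b$. Each edge takes time $\Delta$, and $h_c$ is visited precisely on completing an edge into a vertex of colour $c$.*

*Proof.* Use a memory of $b'$ bits for the current vertex, the next vertex and the gates of the circuits. Store it in $c_1$, with $c_2=0$. All rounds last $2^{b'}$.

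To access a bit, make one round for each $i=b'-1,\dots,0$. The test $c_1\ge2^i$ reveals bit $i$. The round removes this bit from $c_1$ and adds it to $c_2$, changed if it is being written. A second sweep moves the memory back. Every access thus takes $2b'$ rounds.

To simulate an edge, guess the next vertex and evaluate the circuits gate by gate. Block if there is no edge. Otherwise copy the new vertex over the old one and read its colour. Only logarithmically many bits are held in the control at once, and all successful executions make the same number of accesses. ∎

**Proposition 10.** *For three clocks and either parameter domain, model checking is AEXP(poly)-hard. For each $k\ge1$ it is $\Sigma_k^{\rm EXP}$-hard for a fixed $\Sigma_k$-sentence, and synchronisation is NEXPTIME-hard.*

*Proof.* Consider a 3-CNF formula $\Phi$ over blocks $X_1,\dots,X_k$ of $2^m$ variables each, with $m\ge1$. It is given by a circuit that recognises its clauses, and we may assume it has a clause. The question is whether
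$$\exists X_1\forall X_2\cdots\exists X_k\,\Phi\quad(k\text{ odd}),\qquad\exists X_1\forall X_2\cdots\forall X_k\,\neg\Phi\quad(k\text{ even}).$$

This problem is $\Sigma_k^{\rm EXP}$-hard for fixed $k$ (cf. [16]), and AEXP(poly)-hard when $k$ is given in unary. Indeed, view the alternating machine as a deterministic machine reading $k$ quantified certificates, and put its Cook–Levin tableau in the last block. Let $\Phi$ assert acceptance for odd $k$ and rejection for even $k$.

A positive integer $v$ encodes the assignment to a block in which the $j$th variable is true exactly when the $j$th prime divides $v$. Every assignment has an encoding, and the primes involved are at most $4^m$.

Define a graph $\Gamma$ whose paths pass through phases $0,\dots,k$ and then idle forever.

- Phase $0$ guesses a clause of $\Phi$. It then examines $1,\dots,4^m$, one number per step, counting primes and recording the three that belong to the literals of the clause.
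- Phase $i\ge1$ counts its own steps modulo these three primes. It may always continue. It may end after $v\ge1$ steps exactly when the assignment encoded by $v$ falsifies every literal of the clause from block $X_i$.

A vertex that ends phase $i$ has colour $i$, and all other vertices have one further colour. Primality is decidable in polynomial time [1], so circuits for $\Gamma$ can be built in polynomial time. Phases $1,\dots,k$ can have lengths $v_1,\dots,v_k$ exactly when the encoded assignments falsify $\Phi$.

Apply Lemma 9 and Section IV-A. Label $h_i$ by $e_i$, and every $h_c$ by $\mathit{tick}$. A reachable configuration at $h_c$ is live exactly when $z=0$. Hence $\mu(\theta)=\exists\Diamond_{=\theta}\,\mathit{tick}$ says that $\theta$ is a positive multiple of $\Delta$. For $\theta_i=v_i\Delta$, the formula
$$\chi=\exists\Diamond_{\ge0}\big(e_0\wedge\exists\Diamond_{=\theta_1}(e_1\wedge\cdots\exists\Diamond_{=\theta_k}e_k)\big)$$
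says that $\Phi$ is false.

Quantify $\theta_1,\dots,\theta_k$ alternately, relativising each to $\mu$. Use the matrix $\neg\chi$ for odd $k$ and $\chi$ for even $k$. In prenex form this is a $\Sigma_k$-sentence that depends only on $k$.

For synchronisation take $k=1$ and put an alarm at $h_1$. Let $t_0$ be the fixed time at which phase $0$ ends. Add a branch from the initial state that makes one round of duration $t_0+\Delta$ and then repeats a round of duration $\Delta$. Put alarms at the initial state and during these rounds. The synchronisation times are exactly the numbers $t_0+v\Delta$ for which $v\ge1$ encodes a satisfying assignment. ∎

### C. Matching Upper Bounds

**Proposition 11.** *For either parameter domain, model checking is in AEXP(poly), and it is in $\Sigma_k^{\rm EXP}$ for $\Sigma_k$-sentences. For at most two clocks it is in PSPACE if the parameters are integers or the number of quantifier blocks is fixed.*

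The proof, in Appendix A, uses Section III to restrict the quantifiers to finite ranges. Appendix B treats the remaining entries of the table and completes the proof of Theorem 1.

## VI. Conclusion

Model checking PTRL has two independent sources of hardness. The fractional parts of parameters carry the theory of real addition, even over an automaton with two locations. Their integer parts carry exponentially long assignments once three clocks are available. For fixed $n\ge3$ and bounded control, a parameter may need $N^{e(n)}$ bits, up to a logarithmic factor. We leave open the exact value of that factor.

## References

[1] M. Agrawal, N. Kayal, N. Saxena. PRIMES is in P. *Ann. Math.* 160, 2004.

[2] R. Alur, C. Courcoubetis, D. Dill. Model-checking in dense real-time. *Inf. Comput.* 104, 1993.

[3] R. Alur, D. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126, 1994.

[4] L. Berman. The complexity of logical theories. *Theor. Comput. Sci.* 11, 1980.

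[5] P. Berman, M. Karpinski, L. Larmore, W. Plandowski, W. Rytter. On the complexity of pattern matching for highly compressed two-dimensional texts. *J. Comput. Syst. Sci.* 65, 2002.

[6] M. Bojańczyk, S. Lasota. A machine-independent characterization of timed languages. ICALP 2012.

[7] V. Bruyère, E. Dall'Olio, J.-F. Raskin. Durations and parametric model-checking in timed automata. *ACM Trans. Comput. Log.* 9, 2008.

[8] M. Chrobak. Finite automata and unary languages. *Theor. Comput. Sci.* 47, 1986.

[9] L. Clemente, P. Hofman, P. Totzke. Timed basic parallel processes. CONCUR 2019.

[10] H. Comon, Y. Jurski. Timed automata and the theory of real numbers. CONCUR 1999.

[11] C. Courcoubetis, M. Yannakakis. Minimum and maximum delay problems in real-time systems. *Formal Methods Syst. Des.* 1, 1992.

[12] S. Dépernet, E. Lefaucheux. Execution-time opacity in (controllable) timed automata is hard. arXiv:2610.15478, 2026.

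[13] J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Inf. Comput.* 243, 2015.

[14] M. Fränzle, K. Quaas, M. Shirmohammadi, J. Worrell. Effective definability of the reachability relation in timed automata. *Inf. Process. Lett.* 153, 2020.

[15] S. Göller, M. Hilaire. Reachability in two-parametric timed automata with one parameter is EXPSPACE-complete. STACS 2021.

[16] G. Gottlob, N. Leone, H. Veith. Succinctness as a source of complexity in logical formalisms. *Ann. Pure Appl. Logic* 97, 1999.

[17] C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. CSL-LICS 2014.

[18] C. Haase, J. Ouaknine, J. Worrell. Relating reachability problems in timed and counter automata. *Fundam. Inform.* 143, 2016.

[19] F. Laroussinie, N. Markey, Ph. Schnoebelen. Model checking timed automata with one or two clocks. CONCUR 2004.

[20] K. Quaas, M. Shirmohammadi, J. Worrell. Revisiting reachability in timed automata. LICS 2017. arXiv:1702.03450.

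[21] D. Rosenblatt. On the graphs and asymptotic forms of finite Boolean relation matrices and stochastic matrices. *Naval Res. Logist. Quart.* 4, 1957.

[22] A. Rosenmann. The timestamp of timed automata. arXiv:1412.5669.

[23] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[24] Š. Schwarz. On a sharp estimation in the theory of binary relations on a finite set. *Czechoslovak Math. J.* 20, 1970.

[25] E. Sontag. Real addition and the polynomial hierarchy. *Inf. Process. Lett.* 20, 1985.

[26] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC 1973.

[27] A. W. To. Model checking FO(R) over one-counter processes and beyond. CSL 2009.

## Appendix

### A. Proof of Proposition 11

Put the sentence in prenex form, with parameters $\theta_1,\dots,\theta_m$ in order of quantification. Multiply all constants of the input, including the initial valuation, by a common denominator $D$. Integer parameters then range over $D\mathbb N$, a condition that we absorb into the matrix.

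Choose a threshold $T$ and period $P$ such that $D$ divides $P$ and $T$ exceeds the absolute values of the constants in the sentence. By Section III, they can be taken to have polynomially many bits for at most two clocks, and exponentially many in general. The algorithms need only these size bounds.

**Lemma 12.** *Let $\varphi$ be a temporal formula with integer constants and modal depth $d$, and put $B_d=2^{(n+1)d}$. Suppose that $c+\mathbf a\cdot\xi$ and $c+\mathbf a\cdot\xi'$ have the same sign for all $c\in\mathbb Z$ and all $\mathbf a\in\mathbb Z^m$ with $\|\mathbf a\|_\infty\le B_d$. Then $\varphi$ has the same truth value under $\xi$ and $\xi'$ at every configuration with integer clock values.*

*Proof.* For tuples of reals, write $\mathbf t\equiv_b\mathbf t'$ if
$$t_i-t_j+\mathbf a\cdot\xi+c\qquad\text{and}\qquad t'_i-t'_j+\mathbf a\cdot\xi'+c$$
have the same sign for all $i,j$, all $c\in\mathbb Z$ and all $\|\mathbf a\|_\infty\le b$.

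Suppose $\mathbf t\equiv_{2b}\mathbf t'$. Then the map $t_i+\mathbf a\cdot\xi+c\mapsto t'_i+\mathbf a\cdot\xi'+c$, for $\|\mathbf a\|_\infty\le b$, is well defined and increasing. Its domain is a finite union of cosets of $\mathbb Z$, so it extends to a time change $h$. For every real $u$ we then have $(\mathbf t,u)\equiv_b(\mathbf t',h(u))$.

We show by induction that two states with the same location and $\equiv_{B_d}$-related timestamps agree on formulas of depth at most $d$, under $\xi$ and $\xi'$ respectively. Only modalities need an argument. Given a witnessing target of the first state, append its $n+1$ timestamps one at a time. This gives extended tuples related by $\equiv_{B_{d-1}}$.

Since $B_{d-1}\ge1$, the duration constraint is preserved. The construction with $b=0$ gives a time change between the extended tuples, which transports the witnessing run and its infinite continuation. The induction hypothesis applies to the two targets.

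Finally, an integer configuration at time zero is $\equiv_{B_d}$-related to itself by assumption. ∎

*Bounding the quantifiers.* We combine standard arguments for the integers [27] and the reals [25]. Write $\theta_i=w_i+s_i$ with $w_i\in\mathbb N$ and $s_i\in[0,1)$, and put $w_0=0$. A *$(\tau,\beta)$-cell* is a product $W\times V$ of the following form.

- $W$ fixes each $w_i$ modulo $P$ and imposes constraints $w_i-w_j\le c$ with $|c|\le\tau$.
- $V$ is defined by strict or weak linear inequalities in the $s_i$, with integer coefficients of at most $\beta$ bits.

By Proposition 7 and Lemma 12, the matrix defines a finite union of $(T,\beta_0)$-cells, where $\beta_0$ is polynomial. Complementing such a union increases $\tau$ by at most one. Projection commutes with unions and products, so we can treat the two factors separately.

To eliminate $w_j$, raise each lower bound $w_i+c\le w_j$, including $w_0\le w_j$, by less than $P$ so that it has the residue prescribed for $w_j$. A solution exists exactly when every lower bound is at most every upper bound. The greatest lower bound is then a solution. This replaces $\tau$ by $2\tau+P$.

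All the sets that arise therefore have $\tau\le\tau^*=2^{O(m)}(T+P)$. We may restrict $w_j$ to $[0,j(\tau^*+P)]$, so integer parts need $O(m+\log(T+P))$ bits.

Eliminating one $s_j$ by the Fourier–Motzkin method replaces $\beta$ by $2\beta+1$. So $\beta$ remains below some $\beta^*=2^{O(m)}\beta_0$. A witness can be taken as the midpoint of its greatest lower and least upper bound. This multiplies the common denominator of the earlier choices by at most $2^{2\beta^*+1}$. Hence exponentially many bits suffice for fractional parts.

For a fixed number of blocks we eliminate a block at a time. Consider a set in dimension at most $m$, defined by any number of inequalities with $\beta$-bit coefficients. Its projections can be defined with $\operatorname{poly}(m,\beta)$-bit coefficients. If nonempty, it contains a rational point with $\operatorname{poly}(m,\beta)$ bits. Both facts are in [23, Ch. 10]; strict inequalities are handled by one positive slack variable. Applying them once per block, with earlier choices substituted, shows that polynomially many bits suffice for fractional parts.

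*Evaluating the matrix.* Suppose first that the fractional parts have polynomially many bits. Scale by their common denominator, so that all parameter values are integers. The region graph still has exponential size, and the truth of each subformula depends only on the region [2].

For a run from time zero, the weight of its walk is the integer part of its duration. Its last region tells whether the duration is an integer. A region is live exactly when it can reach a component containing a discrete edge. So each modality asks for a walk into a given set of regions, subject to a bound on its weight.

If the bounds have polynomially many bits, Savitch's theorem and recursion on the formula decide this in polynomial space. If they have exponentially many bits, repeated squaring of Boolean matrices decides it in exponential time.

If the fractional parts have exponentially many bits, first replace them by a vector with polynomially many bits that satisfies the same inequalities with $\beta_0$-bit coefficients. Such a vector exists by the facts above, and exhaustive search finds it in exponential time.

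An alternating machine can now guess the bounded parameter values and evaluate the matrix. This gives the bounds AEXP(poly) and $\Sigma_k^{\rm EXP}$. In the two stated cases with at most two clocks, all values have polynomially many bits and can be enumerated in polynomial space. ∎

### B. The Remaining Cases of Theorem 1

*One clock, no parameters.* We adapt the PSPACE-hardness proof of [19]. Take a quantified Boolean formula $Q_{m-1}v_{m-1}\cdots Q_0v_0\,\Phi$. An assignment is represented by the clock value $v<2^m$ in the initial location, which is labelled $\mathit{init}$.

For each $i\le m$, an edge with guard $x=2^m$ resets the clock and leads to a location with a resetting self-loop guarded by $x=2^i$. Exactly $2^m$ time units after the start, a run on this branch has spent $v$ time units in the loop. Edges from the loop into labelled transient locations can therefore test $v\bmod2^i$. This gives formulas of the shape $\exists\Diamond_{=2^m}(\cdot)$ that express "$v$ is a multiple of $2^i$" and "bit $i$ of $v$ is one". Call them $\mathit{mult}_i$ and $\mathit{bit}_i$.

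Translate the variable $v_i$ as $\mathit{bit}_i$, and $\exists v_i$ as $\exists\Diamond_{\le2^i}(\mathit{init}\wedge\mathit{mult}_i\wedge\cdot)$. Universal quantifiers are treated dually. Each such modality adds either $0$ or $2^i$ to the clock, so the translation is correct. This gives the PSPACE lower bounds in the second and third rows.

*Synchronisation with two clocks.* Location reachability with two clocks is PSPACE-complete [13]. If the target is reachable, it is reachable by time $\bar S$, where $\bar S$ is the bound on the number of regions from Section III-A.

Add an unguarded alarm from the target. Add a fresh initial location, with an alarm guarded by $x\le\bar S$ and an edge guarded by $x=0$ to the old initial location. If the target is reachable, an alarm is possible at every time. Otherwise $\bar S+1$ is a synchronisation time. Since PSPACE is closed under complement, synchronisation is PSPACE-hard.

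*Synchronisation with one clock.* Given vectors $\mathbf u,\mathbf v$ of naturals and a natural $t$, all in binary, it is $\Sigma_2^{\rm P}$-hard to decide whether
$$\exists\mathbf y\in\{0,1\}^a\ \forall\mathbf z\in\{0,1\}^b:\ \mathbf u\cdot\mathbf y+\mathbf v\cdot\mathbf z\ne t$$
holds [5]. Take $M$ greater than $t+\sum_iu_i+\sum_jv_j$, and build an automaton with three branches.

1. For each $i=0,\dots,a-1$ wait $0$ or $M2^i+u_i$. For each $j$ wait $0$ or $v_j$. Then raise an alarm immediately.
2. For each $i=0,\dots,a-1$ wait $0$ or $M2^i$. Then raise an alarm after any further delay in $[0,M)\setminus\{t\}$.
3. Raise an alarm at any time from $M2^a$ onwards.

The last two branches leave only the times $My+t$ with integer $0\le y<2^a$. The first branch misses such a time exactly when the binary digits of $y$ form a witness $\mathbf y$. This proves hardness.

For membership, Theorem 2(1) gives a synchronisation time of at most exponential magnitude, if there is one at all. A time change fixing $0$ makes it a multiple of $\frac12$, so it can be guessed with polynomially many bits.

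It remains to see that refuting a guess is in NP. For one clock, liveness depends only on the location and on the position of the clock relative to the constants. It can be read from the polynomial-size interval graph of [19]. Reachability between configurations in a given time has an existential linear-arithmetic definition computable in polynomial time, and satisfiability of such formulas is in NP [9, Theorems 1 and 2]. Hence synchronisation with one clock is in $\Sigma_2^{\rm P}$. ∎
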